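# The Price of Off-Policy Samples for Monotonic Policy Improvement in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples a policy update needs if it must be $\epsilon$-optimal and must not lower the expected value by any amount, in any finite discounted Markov decision process. There are $S$ states and $A$ actions, the effective horizon is $H\ge2$, and values lie in $[0,1]$. The learner steers a fraction $\alpha$ of the samples, as in a simulator. The rest are off-policy samples at uniformly random state-action pairs. From the uniform policy and for small $\epsilon$, the minimax expected number of samples is

$$\tilde\Theta\left(\frac{H}{\epsilon^2}\Big(SA+\frac{\Lambda}{\alpha+1/(SA)}\Big)\right).$$

Here $\Lambda=S$ if the requirements apply to every state. If they apply to one known initial distribution and $\epsilon\le H/S$, then $\Lambda=\min\{S,H\}$. Monotonicity thus costs only logarithmic factors with a simulator, but multiplies the cost of purely off-policy learning by $\Lambda$.

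## 1 Introduction

One would like a reinforcement learning (RL) algorithm never to make its policy worse, and to learn from data it did not choose. Iwaki and Asada (2017) asked whether both can be had from a mixture of on- and off-policy samples, and how the mixture coefficient should be chosen.

Their answer, like those of Kakade and Langford (2002), Pirotta et al. (2013) and Schulman et al. (2015), is a lower bound on the performance difference in terms of exact advantages and state distributions. An algorithm has only estimates of these. When the true advantages are small, noise can outweigh the gain, and the policy can get worse even on average.

Off-policy learning by itself is well understood in finite problems. A near-optimal policy can be found from equally many samples of every state-action pair (Li et al., 2020), and choosing the samples adaptively does not improve the worst case (Azar et al., 2013).

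This paper finds the cost of having both properties. We require improvement in expectation over the data, with no error term, in every finite Markov decision process (MDP). We first construct an update of positive stationary policies that does this at all states simultaneously and, given a simulator, is minimax optimal up to a logarithm (Theorem 6). We then show that any such update from the uniform policy may need $S$ times the usual number of samples from a single state-action pair. Together with the corresponding results for one initial distribution, this gives the formula in the abstract (Theorem 11).

Sample sizes are random and are bounded in expectation. Steered samples may be used to try out candidate policies, and these trials are not subject to monotonicity. Corollary 12 treats the case where only the current policy may be rolled out.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\rho_0,\gamma)$ be an MDP with $S$ states, $A\ge2$ actions and deterministic rewards in $[0,1]$. Only $\mathcal P$ and $\mathcal R$ are unknown. Put $H=1/(1-\gamma)$. Policies are stationary, and $\pi_s$ denotes $\pi(\cdot|s)$. A policy is *positive* if $\pi_{\min}=\min_{s,a}\pi(a|s)>0$. We normalize values:

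$$V^\pi=(1-\gamma)(\mathbf I-\gamma\mathbf P^\pi)^{-1}\mathbf r^\pi,\qquad Q^\pi=(1-\gamma)\mathcal R+\gamma\mathcal PV^\pi,\qquad \eta(\pi)=\rho_0^\top V^\pi .$$

Here $\mathbf P^\pi$ and $\mathbf r^\pi$ are the transition matrix and reward vector of $\pi$. In these units, $H/\epsilon^2$ is the familiar rate $(1-\gamma)^{-3}\varepsilon^{-2}$ with $\varepsilon=H\epsilon$. The optimal values are $V^*$ and $\eta^*$. We also use

$$\rho^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi,\rho_0),\qquad \bar A^\pi_{\pi'}(s)=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).$$

Vector inequalities and maxima are coordinatewise. A tilde hides powers of $\log(SAH/(\epsilon\pi_{\min}))$.

An *episode* follows a policy and is terminated with probability $1-\gamma$ after each action. Its mean length is $H$. Started from $\rho_0$, it ends at $s$ with probability $\rho^\pi(s)/H$. Started from $s$, its last reward has mean $V^\pi(s)$.

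A *comparison* of $\sigma$ with $\pi$ runs one episode of each and returns $X\in\{-1,1\}$, with conditional mean equal to the difference of their last rewards. Thus $\mathbb EX=V^\sigma(s)-V^\pi(s)$ for episodes from $s$, and $\mathbb EX=\eta(\sigma)-\eta(\pi)$ for episodes from $\rho_0$.

A *sample* of $(s,a)$ reveals $\mathcal R(s,a)$ and an independent draw from $\mathcal P(\cdot|s,a)$. Under *mixture sampling* with coefficient $\alpha\in[0,1]$, the learner names a pair at each step. With probability $\alpha$ it receives a sample of that pair. Otherwise it receives a sample of a uniformly random pair.

An *update* of $\pi$ is a randomized procedure that draws samples, stops almost surely in every MDP, and returns a policy $\pi'$. We study two requirements, each imposed in every MDP:

$$\mathbb E\,V^{\pi'}\ge\max\{V^\pi,\;V^*-\epsilon\},\tag{1}$$

$$\mathbb E\,\eta(\pi')\ge\max\{\eta(\pi),\;\eta^*-\epsilon\}.\tag{2}$$

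Requirement (1) implies (2). For the uniform policy $\pi$, let $T_V$ and $T_\eta$ be the least worst-case expected numbers of mixture samples with which (1) and (2) can be met. The worst case is over $\mathcal P$, $\mathcal R$ and $\rho_0$.

## 3 Monotonic Policy Improvement Guarantee from Finite Samples

This section constructs the updates. All episodes and samples used in different steps are fresh. We count episodes and samples per pair here, and convert to mixture samples in Section 4.

We begin with two known results.

**Lemma 1** (Kakade and Langford, 2002, Lemma 6.1). *For any policies $\pi$ and $\pi'$,*
$$\eta(\pi')-\eta(\pi)=\sum_s\rho^{\pi'}(s)\bar A^\pi_{\pi'}(s).$$

**Lemma 2** (Li et al., 2020, Theorem 1). *Let $\delta\in(0,1/2]$. There is an algorithm which, given the rewards and $O(H\delta^{-2}\log(SAH/\delta))$ samples of each pair, returns a deterministic policy $\hat\pi$ such that $V^{\hat\pi}\ge V^*-\delta$ with probability at least $1-\delta/2$.*

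We call this algorithm the *planner*. One sample of each pair supplies the rewards.

Values are nonlinear in the policy, so even zero-mean noise in a policy changes its expected value. The next lemma removes this effect by a rejection step.

**Lemma 3.** *Let $\sigma$ be positive and $B\subseteq\mathcal S$. Let $(p_s,\omega_s)$, $s\in B$, be independent random pairs, where $p_s$ is a distribution on $\mathcal A$, $\omega_s\in(0,1]$ and $\omega_sp_s\le\sigma_s$. Put*
$$\bar p_s=\mathbb E[\omega_sp_s]/\mathbb E[\omega_s]\quad(s\in B),\qquad p_s=\bar p_s=\sigma_s\quad(s\notin B).$$
*Using $|B|$ episodes, one can accept or reject $p$ so that*
$$\mathbb E[V^p\mid\text{accept}]=V^{\bar p}.$$
*Acceptance is certain when $(p_s,\omega_s)=(\sigma_s,1)$ for all $s\in B$.*

**Proof.** Let $Z(\pi)=\det(\mathbf I-\gamma\mathbf P^\pi)$. Suppose first that two policies $\tau,\tau'$ differ only at $s$, and that $\tau_s>0$. Let $\ell_a$ be the probability that an episode which takes $a$ at $s$ never returns to $s$. It is the same for both policies. Put $\ell(\tau)=\sum_a\tau(a|s)\ell_a$.

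The expected number of visits to $s$ in a $\tau$-episode from $s$ is
$$1/\ell(\tau)=(\mathbf I-\gamma\mathbf P^\tau)^{-1}(s,s)=M/Z(\tau),$$
where the minor $M$ does not depend on $\tau_s$. The action $\hat a$ taken at the last visit equals $a$ with probability $\tau(a|s)\ell_a/\ell(\tau)$. Hence
$$\mathbb E\,\frac{\tau'(\hat a|s)}{\tau(\hat a|s)}=\frac{\ell(\tau')}{\ell(\tau)}=\frac{Z(\tau')}{Z(\tau)}.\tag{3}$$

Now change $\sigma$ into $p$ one state at a time. Just before changing $s$, run an episode of the intermediate policy from $s$, and record its last action $\hat a_s$ at $s$. Accept with probability
$$\prod_{s\in B}\omega_s\,p_s(\hat a_s)/\sigma_s(\hat a_s)\le1.$$
By (3), the acceptance probability given $(p,\omega)$ telescopes to $\big(\prod_s\omega_s\big)Z(p)/Z(\sigma)$.

By Cramer's rule, $Z(p)$ and each coordinate of $Z(p)V^p$ are determinants whose row $s$ is an affine function of $p_s$ alone. They are therefore affine in each $p_s$. Independence gives
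$$\mathbb E\Big[Z(p)V^p\prod_s\omega_s\Big]=Z(\bar p)V^{\bar p}\prod_s\mathbb E\omega_s,\qquad \mathbb E\Big[Z(p)\prod_s\omega_s\Big]=Z(\bar p)\prod_s\mathbb E\omega_s .$$
Dividing the first identity by the second proves the claim. ∎

A test of whether a state is worth changing will sometimes pass by mistake. We will cancel these mistakes by small steps in the opposite direction. For this we need an unbiased estimate of their probability that is always small.

**Lemma 4.** *Let $\theta,r\in(0,1)$ and $n=\lceil16\theta^{-2}\log(4/r)\rceil$. Let $X_1,X_2,\dots$ be i.i.d. in $\{-1,1\}$ with unknown law, and let $\bar X_m$ be the mean of the first $m$. From an expected $15n$ observations one can compute $R\in[0,r]$ such that*
$$\mathbb ER=\Pr(\bar X_n>2\theta)\quad\text{whenever }\mathbb EX_1<\theta .$$

**Proof.** Put $n_i=8^in$ and $t_i=(1+2^{-i})\theta$. For $i\ge1$, let $E_i$ be the event that $\bar X_{n_j}>t_j$ for $0\le j<i$ and $\bar X_{n_i}\le t_i$. If $\mathbb EX_1<\theta$, the strong law of large numbers gives
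$$\Pr(\bar X_n>2\theta)=\sum_{i\ge1}\Pr(E_i).$$

Let $R_i$ be the fraction of the orderings of $X_1,\dots,X_{n_i}$ for which $E_i$ occurs. Then $\mathbb ER_i=\Pr(E_i)$. In any such ordering, the mean of the first $n_{i-1}$ terms exceeds the overall mean by more than $2^{-i}\theta$. The inequality of Hoeffding (1963) for sampling without replacement yields
$$R_i\le\exp(-n_{i-1}4^{-i}\theta^2/2)\le(r/4)^{2^i}\le16^{-i}r .$$

Draw $I$ with $\Pr(I=i)=15\cdot16^{-i}$, observe $n_I$ variables, and return $R=16^IR_I/15$. Then $R\le r$, $\mathbb ER=\sum_i\Pr(E_i)$ and $\mathbb En_I=15n$. ∎

Fix a positive policy $\pi$ and a level $\theta\in(0,1)$. Set
$$\delta=\frac{\theta}{4096},\qquad c=\min\Big\{\pi_{\min},\frac{\delta}{HA}\Big\},\qquad \nu=\frac{\delta}{4S},\qquad r=\frac{c^2\nu}{2},$$
and take $n$ from Lemma 4. The *update at level $\theta$* is as follows.

1. Obtain $\hat\pi$ from the planner with parameter $\delta$.
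2. At each state, make $n$ comparisons of $\hat\pi$ with $\pi$. Let $B$ be the set of states where their mean exceeds $4\theta$.
3. Run the planner on the MDP in which the agent must follow $\pi$ outside $B$. On $B$, mix its output with the uniform policy, giving the latter weight $\delta/H$. Call the result $\sigma$. Then $\sigma\ge c$, and $\sigma=\pi$ outside $B$.
4. Independently for each $s\in B$, do one of the following, using comparisons of $\hat\pi$ with $\pi$ at $s$.
   - With probability $1-\nu$, make $n$ comparisons. Set $(p_s,\omega_s)=(\sigma_s,1)$ if their mean exceeds $2\theta$, and $(\pi_s,c)$ otherwise.
   - With probability $\nu$, compute $R_s$ by Lemma 4 and set
   $$p_s=\pi_s-\frac{(1-\nu)R_s}{c\nu}(\sigma_s-\pi_s),\qquad\omega_s=c.$$
5. Apply Lemma 3. Return $p$ if it is accepted, and $\pi$ otherwise.

The coefficient in step 4 is at most $c/2$, so $p_s$ is a distribution with entries at least $c/2$. Also $\omega_sp_s\le\sigma_s$.

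To fit step 3 to Lemma 2, let one action at each $s\notin B$ simulate $\pi_s$, and let the others stay at $s$ with reward zero. If the planner selects one of the latter, its value at $s$ is zero. Replacing that action by $\pi_s$ then lowers no value.

Let $D=V^*-V^\pi$. For $t>0$, let $h_t(s)$ be the probability that a $\pi$-episode from $s$ visits $\{D\ge t\}$, counting its first state.

**Lemma 5.** *The gain $g_\theta=\mathbb EV^{\pi'}-V^\pi$ of the update at level $\theta$ satisfies*
$$g_\theta\ge D-7\theta\qquad\text{and}\qquad g_\theta\ge2\theta h_{8\theta}-\frac{\theta}{1024}h_\theta .$$

**Proof.** We first prove the exact identity
$$g_\theta(s)=\gamma(\mathbf P^\pi g_\theta)(s)\quad\text{whenever }D(s)<\theta.\tag{4}$$
Condition on any outcome of steps 1–3. By Lemma 3, the conditional gain is $\Pr(\text{accept})(V^{\bar p}-V^\pi)$.

Let $D(s)<\theta$. If $s\notin B$, then $\bar p_s=\pi_s$. If $s\in B$, the comparisons at $s$ have mean at most $D(s)$, so Lemma 4 gives
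$$\mathbb E[\omega_s(p_s-\pi_s)]=(1-\nu)\big(\Pr(\bar X_n>2\theta)-\mathbb ER_s\big)(\sigma_s-\pi_s)=0 .$$
Again $\bar p_s=\pi_s$. Subtracting the Bellman equations of $\bar p$ and $\pi$ at $s$, and then averaging over steps 1–3, proves (4).

Next consider the event that:

- both planner calls succeed;
- every mean in step 2 is within $\theta$ of its expectation;
- step 4 sets $(p_s,\omega_s)=(\sigma_s,1)$ throughout $B$.

Under the second condition, comparisons at states of $B$ have mean above $3\theta$. Since $e^{-n\theta^2/2}\le\nu$, Hoeffding's inequality shows that the event fails with probability at most $\delta+4S\nu=2\delta$.

On this event, $\pi'=\sigma$ and $D\le6\theta$ outside $B$. Let $V_B$ be the optimal value of the MDP in step 3. By Lemma 1, mixing with the uniform policy costs at most $\delta$. Hence $V^\sigma\ge V_B-2\delta$.

In that MDP, the agent may follow an optimal policy of the original MDP until it is first outside $B$, and follow $\pi$ afterwards. This shows $V_B\ge V^*-6\theta$. In particular, $V_B\ge V^\pi+2\theta$ on $\{D\ge8\theta\}$. Following $\pi$ until that set is reached shows $V_B\ge V^\pi+2\theta h_{8\theta}$. Since values lie in $[0,1]$, we obtain
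$$g_\theta\ge\max\{D-6\theta,\;2\theta h_{8\theta}\}-4\delta.\tag{5}$$
This implies the first claim.

For the second, let $u=g_\theta-2\theta h_{8\theta}+4\delta h_\theta$. On $\{D\ge\theta\}$ we have $h_\theta=1$, so $u\ge0$ by (5). Elsewhere $u=\gamma\mathbf P^\pi u$, by (4) and the Markov property. A negative minimum of $u$ would thus satisfy $\min u\ge\gamma\min u$, which is impossible. ∎

One level can lose a little at states whose room for improvement is comparable to $\theta$. The next finer level gains at those states. Choosing the level at random therefore repays every loss.

**Theorem 6** (Statewise Monotonic Improvement). *Let $\pi$ be positive, $\epsilon\in(0,1]$ and $\iota=\log(SAH/(\epsilon\pi_{\min}))$. There is an update that returns a positive policy and satisfies (1) in every MDP. Moreover, $\mathbb EV^{\pi'}(s)>V^\pi(s)$ whenever $V^\pi(s)<V^*(s)$. In expectation it uses $O(H\iota/\epsilon^2)$ samples of each pair and $O(S\iota/\epsilon^2)$ further episodes.*

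**Proof.** Draw $j\ge1$ with probability $w_j=127\cdot128^{-j}$, and run the update at level $\theta_j=8^{-j}\epsilon$. By Lemma 5, each level has gain at least $D-\epsilon$.

Put $u_j=w_j\theta_jh_{8\theta_j}\ge0$. Then $u_{j+1}=w_j\theta_jh_{\theta_j}/1024$, so Lemma 5 gives
$$\mathbb EV^{\pi'}-V^\pi=\sum_{j\ge1}w_jg_{\theta_j}\ge\sum_{j\ge1}(2u_j-u_{j+1})\ge\sum_{j\ge1}u_j\ge0 .$$
If $D(s)>0$, then $u_j(s)>0$ for large $j$.

Level $j$ uses $O(64^j(j+\iota)H/\epsilon^2)$ samples of each pair and, in expectation, $O(64^j(j+\iota)S/\epsilon^2)$ episodes. Averaging with the weights $w_j$ gives the stated cost. ∎

**Corollary 7.** *Start from a positive policy and apply Theorem 6 with $\epsilon=2^{-k}$ at the $k$-th update. For every $s$, the sequence $V^{\pi_k}(s)$ is a submartingale that converges to $V^*(s)$ almost surely. The first $k$ updates together obey the cost bound for $\epsilon=2^{-k}$, up to logarithmic factors.*

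**Proof.** By (1), the sequence is a submartingale bounded by $V^*(s)$, and its mean tends to $V^*(s)$. Every update returns a policy with entries at least $c/2$. Thus $\mathbb E\log(1/\pi_{\min})$ increases by $O(k+\log(HA))$ at update $k$, and the costs grow geometrically up to logarithmic factors. ∎

If only $\eta$ must improve, fewer episodes suffice when $S$ is large.

**Theorem 8** (Monotonic Improvement of the Performance). *Let $\pi$ be positive and $\epsilon\in(0,1/2]$. There is an update satisfying (2) in every MDP that uses $\tilde O(H/\epsilon^2)$ samples of each pair and, in expectation, $\tilde O(H/\epsilon^2+S/\epsilon)$ further episodes.*

**Proof.** It suffices to reach accuracy $8\epsilon$ and rescale. The planner gives $\hat\pi$ with $\mathbb E\eta(\hat\pi)\ge\eta^*-2\epsilon$. Condition on $\hat\pi$, and put
$$c=\pi_{\min},\qquad L=\lceil H\log(1/\epsilon)\rceil,\qquad N=\lceil S/\epsilon\rceil .$$
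Episodes start from $\rho_0$. An episode *reaches* $s$ if it is at $s$ after at most $L$ actions. Let $f(s)$ be the probability of this under $\hat\pi$.

*The candidate.* Run two batches of $N$ episodes of $\hat\pi$. Let $U_1,U_2$ be the sets of states they reach, and $U=U_1\cap U_2$. Let $\sigma$ equal $\hat\pi$ on $U$ and $\pi$ elsewhere. Coupled episodes of $\sigma$ and $\hat\pi$ agree unless the latter visits a state outside $U$. Hence
$$\eta(\hat\pi)-\mathbb E\eta(\sigma)\le\gamma^L+2\sum_sf(s)(1-f(s))^N\le2\epsilon.\tag{6}$$
Put $\Delta=\eta(\sigma)-\eta(\pi)$. By Lemma 1,
$$\mathbb E\Delta=\sum_s\mathbb E[\mathbf 1_{s\in U}\rho^\sigma(s)]\,\bar A^\pi_{\hat\pi}(s).\tag{7}$$

*A reverse move.* Let $\pi^{(s)}$ equal $\pi_s-\frac c2(\hat\pi_s-\pi_s)$ at $s$ and $\pi$ elsewhere. Write $\rho_s=\rho^{\pi^{(s)}}(s)$. This policy is positive, and
$$\eta(\pi^{(s)})-\eta(\pi)=-\tfrac c2\rho_s\bar A^\pi_{\hat\pi}(s).\tag{8}$$
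Choose $s$ uniformly. Return $\pi^{(s)}$ if all four checks below pass, and return $\pi$ as soon as one fails.

1. Draw $U_1$. Pass if $s\in U_1$.
2. Run episodes of $\pi^{(s)}$ until one ends at $s$. Fail unless that episode visits $s$ only once, after $l\le L$ actions. Otherwise pass with probability $c^L\prod_{0\le i<l}\hat\pi(a_i|s_i)/\pi(a_i|s_i)$.
3. Keep that episode up to its arrival at $s$, and continue it afresh under $\hat\pi$. Add $N-1$ new episodes of $\hat\pi$, and form $U_2$ from these $N$ episodes. If $j$ of them reach $s$, pass with probability $1/j$.
4. Run an episode of the resulting $\sigma$. Pass if it ends at $s$.

Check 2 is run only if $f(s)>0$, in which case $\rho_s>0$. It selects and passes a given path to $s$ with probability $c^L/\rho_s$ times the probability of that path under $\hat\pi$. For $N$ independent episodes of $\hat\pi$ and any function $F$, symmetry gives
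$$\mathbb E\big[F(U_2)/j\,;\ \text{the first episode reaches }s\big]=\tfrac1N\,\mathbb E[\mathbf 1_{s\in U_2}F(U_2)].$$
Therefore $s$ is chosen and all checks pass with probability
$$\frac{c^L}{SNH\rho_s}\,\mathbb E[\mathbf 1_{s\in U}\rho^\sigma(s)].$$
By (7) and (8), the reverse move has expected gain $-\kappa\,\mathbb E\Delta$, where $\kappa=c^{L+1}/(2SNH)$.

The passing probability $c^Lf(s)/\rho_s$ of check 2 is at most one. So that check takes $H/\rho_s\le H/(c^Lf(s))$ episodes on average. Check 1 passes with probability at most $Nf(s)$. The reverse move thus takes $O(NH/c^L)$ episodes in expectation.

*The update.* Put $\delta=\epsilon c^L/H$ and $\lambda=\delta\kappa/(1-\delta)\le\epsilon$. With probability $\delta$, make the reverse move. Otherwise draw $\sigma$ and make $m=\lceil8\epsilon^{-2}\log(1/\lambda)\rceil$ comparisons with $\pi$. Return $\sigma$ if their sum exceeds a threshold, and $\pi$ if it is below. Choose the threshold, and randomize at equality, so that $m$ fair signs lead to $\sigma$ with probability exactly $\lambda$.

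The probability $q(\Delta)$ that this test returns $\sigma$ is nondecreasing, and $q(0)=\lambda$. By Hoeffding's inequality, the test returns $\sigma$ whenever the mean of the comparisons is at least $\epsilon/2$, and $q(\Delta)\ge1-\lambda$ for $\Delta\ge\epsilon$. The expected gain is
$$(1-\delta)\mathbb E[\Delta q(\Delta)]-\delta\kappa\,\mathbb E\Delta=(1-\delta)\,\mathbb E\big[\Delta\,(q(\Delta)-q(0))\big].$$
The integrand is nonnegative, which proves monotonicity. Keeping only the event $\Delta\ge\epsilon$ bounds the gain below by $\mathbb E\Delta-4\epsilon$. With (6), this gives accuracy $8\epsilon$.

The expected number of episodes is $O(m+N)$, and $\log(1/\lambda)=\tilde O(H)$. ∎

## 4 Sample Complexity of Mixture Samples

We now show that these updates are optimal up to logarithmic factors. Throughout this section, $S\ge5$, $\gamma\ge1/2$, $0<\epsilon\le1/200$, and the initial policy is uniform.

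### 4.1 Lower Bounds

The next two lemmas hold for any sampling scheme in which the next pair depends on the unknown MDP only through earlier observations.

**Lemma 9.** *For any update satisfying (1), there are an MDP and a single pair of which it draws $\Omega(SH\epsilon^{-2}\log A)$ samples in expectation. For (2), the same holds with $\min\{S,H\}$ in place of $S$.*

**Proof.** Use states $x_1,\dots,x_k,y,o,z_0,z_1$ and a fixed action $a^\circ$. The reward is $0$ at $z_0$, $1$ at $z_1$ and $1/2$ elsewhere. The states $o,z_0,z_1$ are absorbing. All unspecified transitions, including those of any further states, lead to $o$.

The pair $(y,a^\circ)$ stays at $y$ with probability $\gamma$. It moves to $z_1$ with probability $(1+\theta)/(2H)$ and to $z_0$ with probability $(1-\theta)/(2H)$. We compare the bias $\theta=96\epsilon$ with the bias $0$, and indicate the bias by a subscript. With bias $\theta$,
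$$V^*(y)-\tfrac12=\Gamma:=\frac{\gamma\theta}{2(1+\gamma)}\ge16\epsilon .$$
With bias $0$, every policy has value $1/2$ at $y$.

One sample of $(y,a^\circ)$ has Kullback–Leibler divergence at most $\theta^2/H$ between the two cases, in either direction. Let $N$ count these samples. The chain rule and data processing, as in Kaufmann et al. (2016), give for any randomized function $Y$ of the output
$$\mathrm{KL}\big(\mathrm{law}_\theta(Y)\,\|\,\mathrm{law}_0(Y)\big)\le\mathbb E_\theta[N]\,\theta^2/H.\tag{9}$$
We also use that the binary divergence satisfies $\mathrm{kl}(\frac34\|\frac1m)\ge\frac16\log m$ for integers $m\ge2$. This is checked directly for $m=2$. For $m\ge3$ it follows from $\mathrm{kl}(\frac34\|\frac1m)\ge\frac34\log m-0.57$.

*Requirement (1).* Take $k=S-4$, and let every $(x_i,a^\circ)$ lead to $y$. Given $\pi'$, draw $Y_i\sim\pi'(\cdot|x_i)$ independently.

We claim that with bias $0$, the vector $Y$ is exactly uniform on $\mathcal A^k$. Fix $d\in\mathcal A^k$. Redirect each pair $(x_i,d_i)$ to $x_{i+1}$ with probability $\xi>0$, where $x_{k+1}=z_0$. In the perturbed MDP, every policy $\sigma$ has
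$$V^\sigma(x_1)=\tfrac12-\tfrac12(\gamma\xi)^k\prod_i\sigma(d_i|x_i).$$
Monotonicity at $x_1$ forces $\Pr(Y=d)\le A^{-k}$.

Let $T<\infty$ be the number of samples in the unperturbed run. The two runs can be coupled to agree with probability at least $\mathbb E_0(1-\xi)^T$, which tends to one as $\xi\to0$. Thus $\Pr_0(Y=d)\le A^{-k}$ for all $d$, proving the claim.

With bias $\theta$, we have $V^*(x_i)-V^\sigma(x_i)\ge\gamma\Gamma(1-\sigma(a^\circ|x_i))$. Accuracy therefore forces $\Pr_\theta(Y_i=a^\circ)\ge3/4$ for each $i$. Divergence from a product measure is at least the sum of the marginal divergences. So the left side of (9) is at least $\frac k6\log A$.

*Requirement (2).* Take $k=\min\{S-4,\lfloor H\rfloor\}$ and start at $x_1$. Let $(x_i,a^\circ)$ lead to $x_{i+1}$, where now $x_{k+1}=y$. Put $J(\sigma)=\prod_i\sigma(a^\circ|x_i)$.

With bias $0$, redirect $(x_k,a^\circ)$ to $z_0$ with probability $\xi$. Then $\eta(\sigma)=\frac12-\frac12\gamma^k\xi J(\sigma)$. Monotonicity and the same limit give
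$$\mathbb E_0J(\pi')\le A^{-k}.\tag{10}$$

With bias $\theta$, we have $\eta^*-\eta(\sigma)\ge\gamma^k\Gamma(1-J(\sigma))$, and $\gamma^k\ge1/4$. Accuracy forces $\mathbb E_\theta J(\pi')\ge3/4$. Let $Y$ be a Bernoulli variable with parameter $J(\pi')$. The left side of (9) is again at least $\frac k6\log A$. ∎

The next bound is classical (Azar et al., 2013). We include a proof for our criterion and for random sample sizes.

**Lemma 10.** *Any procedure with $\mathbb E\eta(\pi')\ge\eta^*-\epsilon$ in every MDP draws $\Omega(SAH/\epsilon^2)$ samples in expectation in some MDP.*

**Proof.** Use $z_0,z_1$ and $k=S-2$ states $x_i$, with $\rho_0$ uniform on the latter. Each pair $(x_i,a)$ behaves like $(y,a^\circ)$, with its self-loop at $x_i$. Its bias is $\theta$ if $a=d_i$ and $0$ otherwise, where $d$ is uniform on $\mathcal A^k$. Then $V^\sigma(x_i)=\frac12+\Gamma\sigma(d_i|x_i)$. So $Y_i\sim\pi'(\cdot|x_i)$ equals $d_i$ with probability at least $15/16$, on average over $i$.

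Let $T$ bound the expected number of samples, and put $M=16T/k$. Let $N_i$ count the samples at $x_i$. By Markov's inequality and averaging, there are an index $i$ and values of the other $d_j$ for which
$$\Pr(Y_i=d_i,\ N_i\le M)\ge7/8.$$

Halt the procedure before $N_i$ exceeds $M$. Let $\mathbb Q_a$ be its law when $d_i=a$, and $\mathbb Q_0$ its law with no bias at $x_i$. Then $\sum_a\mathrm{KL}(\mathbb Q_0\|\mathbb Q_a)\le M\theta^2/H$. Pinsker's and Jensen's inequalities give
$$\tfrac78\le\tfrac1A+\sqrt{M\theta^2/(2AH)}.$$
Hence $M=\Omega(AH/\epsilon^2)$. ∎

### 4.2 Dependence on the Mixture Coefficient

**Theorem 11** (Sample Complexity of Monotonic Policy Improvement). *Let $S\ge5$, $A\ge2$, $\gamma\ge1/2$, $0<\epsilon\le1/200$ and $\alpha\in[0,1]$. Then*
$$T_V=\tilde\Theta\left(\frac H{\epsilon^2}\Big(SA+\frac{S}{\alpha+1/(SA)}\Big)\right).$$
*If also $\epsilon\le H/S$, then*
$$T_\eta=\tilde\Theta\left(\frac H{\epsilon^2}\Big(SA+\frac{\min\{S,H\}}{\alpha+1/(SA)}\Big)\right).$$

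**Proof.** At each step, a given pair is sampled with probability at most $\alpha+1/(SA)$. Lemmas 9 and 10 then give the lower bounds.

For the upper bounds, keep the samples of each pair in a queue, and use each sample once. The entries of the queues are independent draws from the transition laws. The updates ignore arrival times, so their outputs have the laws analysed in Section 3.

Naming uniformly random pairs collects $n$ samples of every pair in $O(SA(n+\log(SA)))$ expected steps. To take one step of an episode, use a queued sample, or name the required pair until one arrives. The expected wait is at most
$$\frac{1}{\alpha+(1-\alpha)/(SA)}\le\frac{2}{\alpha+1/(SA)}.$$
An episode has $H$ steps on average. Theorem 6 now gives the bound on $T_V$, and the bound on $T_\eta$ when $S\le H$. When $S>H$, use Theorem 8 and $S/\epsilon\le H/\epsilon^2$. ∎

In the mixture of Iwaki and Asada (2017), the on-policy part consists only of episodes of the current policy. These can be exponentially less useful than steered samples.

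**Corollary 12.** *Suppose also that $k=\min\{S-4,\lfloor H\rfloor\}\ge4$. Consider a learner that produces $\pi_0,\dots,\pi_K$ such that, in every MDP, $\eta(\pi_i)$ is a submartingale and $\mathbb E\eta(\pi_K)\ge\eta^*-\epsilon$. Let it use $T_{\rm off}$ uniform off-policy samples, and $T_{\rm on}$ samples from complete episodes of its current policy started from $\rho_0$. Then, in some MDP,*
$$\frac{\mathbb ET_{\rm off}}{SA}+A^{-k/2}\,\mathbb ET_{\rm on}=\Omega\Big(\frac{kH\log A}{\epsilon^2}\Big).$$

**Proof.** Use the second instance of Lemma 9, and put $t=A^{-k/2}\le1/4$. Stop at the first $\pi_i$ with $J(\pi_i)\ge t$, or at $\pi_K$ if there is none. Let $E$ be the event that the stopped policy has $J\ge t$.

By optional stopping, the stopped learner is monotone. Thus (10) applies and gives $\Pr_0(E)\le t$. Since $\mathbb E_\theta J(\pi_K)\ge3/4$, we have $\Pr_\theta(E)\ge2/3$. For $Y=\mathbf 1_E$, the left side of (9) is at least
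$$\tfrac23\log(1/t)-\log2\ge\tfrac k{12}\log A.$$
Before stopping, an episode has mean length $H$ and samples $(y,a^\circ)$ at most $tH$ times on average. Hence $\mathbb E_\theta N\le\mathbb E_\theta T_{\rm off}/(SA)+t\,\mathbb E_\theta T_{\rm on}$. ∎

**Remark 13.** The first term in Theorem 11 is the cost of learning without monotonicity. Up to logarithmic factors, statewise monotonicity adds nothing once $\alpha$ is of order $1/A$, and multiplies the cost by $S$ at $\alpha=0$.

For $\alpha=0$, the uniform distribution may be replaced by any fixed distribution on pairs with smallest mass $\mu_{\min}>0$. The two complexities become $\tilde\Theta(\Lambda H/(\mu_{\min}\epsilon^2))$, with $\Lambda=S$ and $\Lambda=\min\{S,H\}$, under the same conditions. Indeed, each wait has mean at most $1/\mu_{\min}$, and $(y,a^\circ)$ can be taken to be the rarest pair.

## 5 Related Works

The question studied here comes from Iwaki and Asada (2017). Queeney et al. (2021) also derived improvement bounds for data from several past policies. These bounds concern exact expectations. Thomas et al. (2015), Laroche et al. (2019) and Papini et al. (2022) account for sampling, but allow a probability of failure or an additive loss. Mei et al. (2022) prove monotone progress for a stochastic natural policy gradient, using exact action values in general MDPs.

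For bandits, improvement in expectation in every environment is known as absolute expediency (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Bousquet et al. (2022) showed that any classification learner can be made monotone in expectation at little cost. Their pairing of a hypothesis with its negation is a precursor of our reverse steps. Their guarantee holds at fixed sample sizes, whereas ours holds from one update to the next.

Several of our tools are known. The rational dependence of values on the policy was studied by Dadashi et al. (2019) and Müller and Montúfar (2022). The link between last exits and determinants is familiar from the Markov chain tree theorem (Anantharam and Tsoucas, 1989). Lemma 4 combines tests of power one (Robbins, 1970), the subsampling used in Bernoulli factories (Nacu and Peres, 2005), and random truncation (Rhee and Glynn, 2015). Mandel et al. (2016) assembled episodes from queues of stored transitions.

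## 6 Conclusion and Outlook

For finite discounted MDPs, we determined the expected sample cost of a near-optimal update that is exactly monotone in expectation, up to logarithmic factors and for every mixture coefficient. With a simulator, improvement at all states is possible at the usual minimax rate. With off-policy samples alone it costs a factor $S$. For one initial distribution and $\epsilon\le H/S$, it costs a factor $\min\{S,H\}$.

We leave open whether the same rates can be reached with a deterministic sample budget, and the value of $T_\eta$ for $\epsilon>H/S$. The lower bounds use the fact that no expected loss is tolerated, so it would also be useful to know how the price falls when a small loss is allowed.
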